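# Tail-Optimal Linear-Quadratic Control under Heavy-Tailed Noise: A Phase Transition at the Exponential Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest probability, over all causal policies, that the cumulative quadratic cost of a linear system with heavy-tailed noise overruns a budget on a long horizon $T$. The answer changes at the exponential tail. For power-law, lognormal and Weibull tails heavier than exponential, with a finite moment of order above four, we find its exact asymptotics and show that the risk-neutral regulator (LQR) attains them. For power laws this holds uniformly in the budget, so LQR is asymptotically optimal for all nonnegative increasing loss functions at once. For densities of order $\exp(-\|w\|^\alpha)$ with $1\le\alpha<2$, the optimal probability decays on the scale $T^{\alpha/2}$, at a rate given by a deterministic game against $\ell_\alpha$-bounded disturbances. An explicit nonlinear policy attains this rate with vanishing excess expected cost. When $1<\alpha<2$ and the norm is smooth, LQR has a strictly worse rate for every controllable plant with invertible dynamics. For scalar plants, so does every affine policy.

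**Key words.** Risk-sensitive control; heavy-tailed noise; ergodic risk; Linear Quadratic Regulator (LQR); large deviations; dynamic games

**AMS subject classifications.** 93E20, 60F10

## 1. Introduction

The purpose of risk-aware control is to make large costs unlikely. For linear systems with Gaussian noise, the classical tool is the exponential-of-quadratic criterion of Jacobson and Whittle [8, 18]. It governs the tail of the cumulative cost [3] and leads to the deterministic game of $\mathcal H_\infty$ control [2, 7]. For tails heavier than Gaussian, this criterion is infinite under every policy.

Work on heavy tails has therefore used other criteria. These include the predictive variance [17, 21], recursive risk measures [14], and chance constraints based on extreme value theory [19]; see also [16] for the variance of the discounted cost. Talebi and Li [15] introduced the *ergodic-risk criteria*, which measure long-term cumulative fluctuations through a central limit theorem and need only four moments of the noise. Their aim is protection against rare, extreme deviations. A central limit theorem does not determine the probability of such deviations, so the underlying question remains: *how unlikely can a controller make a large cumulative cost, and which controller does it?*

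We answer this question over all causal policies, including nonlinear, history-dependent and randomized ones. Noise with density proportional to $e^{-|w|^\alpha}$ is a good example to keep in mind. The contributions and the structure of the paper are as follows.

i) **Exact asymptotics for $\alpha<1$** (Section 3). The minimal overrun probability is asymptotic to the tail of a Gaussian variable plus the cost of the largest shock. The variance of the Gaussian term is given by an ergodic risk of [15]. LQR attains this minimum, with ratio tending to one, through the central, moderate and large deviation ranges.

ii) **A disturbance game for $1\le\alpha<2$** (Section 4). The optimal decay rate is determined by a game with an $\ell_\alpha$ disturbance budget. This is a heavy-tailed counterpart of the link between risk-sensitive and $\mathcal H_\infty$ control.

iii) **Sharpness of the transition** (Section 4). LQR still has the optimal rate at $\alpha=1$. It loses this property for every $\alpha\in(1,2)$, under the conditions in the abstract. For scalar plants, no affine policy recovers it.

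iv) **An optimal policy** (Section 5). A nonlinear policy attains the optimal rate and the optimal expected cost simultaneously.

The transition has a simple explanation. For $\alpha<1$, an overrun is caused by one unpredictable shock, and LQR is the cheapest way to recover from it. For $\alpha>1$, it is caused by a burst of shocks whose first members reveal the later ones, and feedback can use this warning.

Finally, several ingredients have precedents. Optimality of LQR in probability and almost surely is known [13], but it does not compare probabilities that tend to zero. The combination of a Gaussian term and a big jump is classical for uncontrolled sums and linear processes [4, 11, 12]. The threshold $\alpha=1$ is the square-root insensitivity threshold of [9], applied to $|W|^2$. Variational problems with $\ell_\alpha$ costs describe uncontrolled heavy-tailed deviations in [1]. Games with a hard $\ell_2$ budget are studied in [5, 10], and the idea of sending small and large disturbances to different controllers appears in [20]. What is new here are the matching bounds over all policies and the resulting transition.

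## 2. Problem Setup

Consider the system
$$X_{t+1}=AX_t+BU_t+W_{t+1},\qquad X_0=0,$$
with $X_t\in\mathbb R^n$ and stage cost $g(x,u)=x^\top Qx+u^\top Ru$. The noise matrix of [15] is absorbed into $W_t$. The following assumption is in force throughout.

**Assumption 2.1.** $(A,B)$ is stabilizable and $Q,R\succ0$. The $W_t$ are i.i.d. copies of a mean-zero vector $W$ with covariance $\Sigma_W$ and finite fourth moment.

A *policy* $\pi$ chooses $U_t$ as a Borel function of $W_1,\dots,W_t$ and an independent random seed. It may depend on the horizon and on the budget. Our lower bounds are uniform over deterministic policies, so the seed can be conditioned away. A policy is *affine* if each $U_t$ is a deterministic affine function of $W_1,\dots,W_t$.

Let $P\succ0$ be the stabilizing solution of the algebraic Riccati equation. The LQR policy is $U_t=KX_t$ with $K=-(R+B^\top PB)^{-1}B^\top PA$, and we set $F=A+BK$.

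**Notation.** We choose state and input coordinates in which $P=I$ and $R+B^\top PB=I$. Thus the Euclidean norm satisfies $|x|^2=x^\top Px$, and the Riccati equation reads
$$g(x,u)+|Ax+Bu|^2=|x|^2+|u-Kx|^2. \tag{2.1}$$
In particular, $F$ is a strict contraction. For a sequence $w=(w_t)$, the symbols $|w|_1,|w|_2,|w|_\infty$ denote the usual norms of $(|w_t|)$. Constants $C,c>0$ may change from line to line and do not depend on $T$ or on the policy.

### 2.1. The overrun probability

The cumulative cost is
$$J_T=\sum_{t=0}^{T-1}g(X_t,U_t)+X_T^\top PX_T ,$$
where the last term is the least cost of bringing the final state to rest. With this convention, LQR minimizes $\mathbb E J_T$ at every horizon, with value $TJ^*$, where $J^*=\mathbb E|W|^2$. We study
$$p_T^\pi(y)=\mathbb P\big(J^\pi_T>TJ^*+y\big),\qquad p_T^*(y)=\inf_\pi p_T^\pi(y).$$

Under LQR, $J_T-TJ^*$ is exactly the cumulative uncertainty of [15] for the risk functional $x^\top Px$. The corresponding ergodic risk, denoted $\gamma_N^2$ there, is
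$$\gamma^2=4\,\mathrm{tr}\big[P\Sigma_WP(\Sigma_K-\Sigma_W)\big]+\mathrm{Var}(W^\top PW),\qquad \Sigma_K=F\Sigma_KF^\top+\Sigma_W .$$

### 2.2. Comparing a policy with LQR

For a finitely supported sequence $w$, define
$$\mathcal Q(w)=\sum_t|w_t|^2+2\sum_{s<t}\langle F^{t-s}w_s,w_t\rangle ,$$
and let $\mathcal Q(w,w')$ be the associated symmetric bilinear form. We measure the deviation of a policy from LQR by
$$v_t=U_t-KX_t,\qquad D=\sum_{t<T}|v_t|^2,\qquad d_t=\sum_{s<t}F^{t-1-s}Bv_s .$$
The next two lemmas are proved in Appendix A.

**Lemma 2.2.**

(i) *For all inputs and every noise sequence $w=(w_1,\dots,w_T)$,*
$$J_T=\mathcal Q(w)+D+2\sum_{t=1}^T\langle d_t,w_t\rangle,\qquad \sum_{t=1}^T|d_t|^2\le C_0D. \tag{2.2}$$

(ii) *We have $0\le\mathcal Q(w)\le\min\{|w|_1^2,\,C|w|_2^2\}$ and $|\mathcal Q(w,w')|\le C|w|_\infty|w'|_1$.*

(iii) *Given $\pi$ and $y$, there is a "capped" policy with $D\le C(T\vee y)$ surely. It follows $\pi$, and switches to LQR only on paths where $\pi$ is already certain to overrun $TJ^*+y$. In particular, its overrun event is contained in that of $\pi$.*

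**Lemma 2.3.** *Let $(v_t)$ and $(\xi_t)$ be adapted to a filtration, with each $\xi_t$ independent of the past, $|\xi_t|\le b$ and $\mathbb E\xi_t=m$. Then, for $0<\epsilon\le1$ and $s>0$,*
$$\mathbb P\Big(\Big|2\sum_{t=1}^T\langle d_t,\xi_t\rangle\Big|>\epsilon D+\frac C\epsilon\big(b^2s+T|m|^2\big)\Big)\le2e^{-s}.$$

## 3. Optimality of LQR for Tails Heavier than Exponential

Write $q(r)=\mathbb P(|W|>r)$.

**Assumption 3.1.** $\mathbb E|W|^\nu<\infty$ for some $\nu>4$. Moreover, $q(r)\sim e^{-h(r)}$, where $h$ is nondecreasing and $C^1$, and $rh'(r)/h(r)\to\alpha\in[0,1)$.

This covers Weibull tails of shape $\alpha<1$, lognormal tails, and regularly varying tails of index larger than four. The last class contains the Student noise used in [15]. For that class, Karamata's representation lets us take $rh'(r)$ bounded. No density or symmetry is assumed.

Let $M_T=\max_{t\le T}|W_t|$, let $Z_T\sim\mathcal N(0,\gamma^2T)$ be independent of it, and define
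$$\Psi_T(y)=\mathbb P\big(Z_T+M_T^2>y\big).$$

**Theorem 3.2.** *Suppose Assumption 3.1 holds. For every real sequence $y_T$ with $h(\sqrt{T\vee y_T})=o(\sqrt T)$, and in particular whenever $y_T\le CT$,*
$$p_T^*(y_T)\ \sim\ p_T^{\rm LQR}(y_T)\ \sim\ \Psi_T(y_T). \tag{3.1}$$
*If $q$ is regularly varying, (3.1) holds for every real sequence $y_T$. In all cases, for fixed $\theta>0$,*
$$p_T^*(\theta T)\sim T\,\mathbb P\big(W^\top PW>\theta T\big). \tag{3.2}$$

**Corollary 3.3.** *If $q$ is regularly varying with tail index larger than four, there are $\epsilon_T\to0$ such that*
$$\mathbb E\,\phi(J_T^{\rm LQR})\le(1+\epsilon_T)\,\mathbb E\,\phi(J_T^\pi)$$
*for all large $T$, every policy $\pi$ and every nondecreasing $\phi\ge0$.*

*Remark 3.4.* Let $\mathrm{CVaR}_\delta(J)=\inf_s\{s+\mathbb E(J-s)_+/\delta\}$. The corollary gives $\mathrm{CVaR}_{(1+\epsilon_T)\delta}(J_T^{\rm LQR})\le\mathrm{CVaR}_\delta(J_T^\pi)$ at all levels $\delta$, however small. The designs of [15, 17, 21] reduce the one-step unpredictability of a chosen functional. Under power-law noise, neither they nor any other policy can asymptotically improve the tail of the cumulative cost.

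In the rest of this section, we separate the noise into a bounded part and rare shocks (Section 3.1), state an estimate for each (Section 3.2), and give the proofs (Section 3.3).

### 3.1. Setting up the analysis

For any $a\in(\alpha,1)$ and all large $r$,
$$h(r)/r^a\ \text{ is nonincreasing},\qquad h'(r)\le h(r)/r\le Cr^{a-1}. \tag{3.3}$$
Write $f_T\ll f'_T$ if $f_T/f'_T=O(T^{-\epsilon})$ for some $\epsilon>0$. We choose $a$, $\nu$ and positive powers $b,r_0,z,\Delta$ of $T$ such that
$$r_0^2+b^2z^2+Tb^{2-\nu}\ll\Delta\ll\sqrt T/z,\qquad z^2\ll b^{\nu-4}, \tag{3.4}$$
$$b\ll r_0^{1-a},\qquad T\ll b^{\nu(1-a)},\qquad (zb^2\sqrt T)^{a/2}\ll z^2. \tag{3.5}$$
Such a choice is always possible:

- If $\alpha=0$, take $b=T^{1/4-2\eta}$, $r_0=T^{1/4-\eta}$ and $z=T^\zeta$. First choose $\eta>0$ with $\nu(1/4-2\eta)>1$, then $\zeta$ small, and then $a$ small.
- If $\alpha>0$, all moments are finite. Fix $a$, and take $b=T^\eta$, $r_0=T^{1/6}$ and $z=T^{1/6-\eta}$. First choose $\eta$ small, and then $\nu$ large.

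Let $W'_t$ be i.i.d. copies of $W$. Independently, let $\tilde W_t$ be i.i.d. with the law of $W$ given $|W|\le b$. Call $t$ a *shock time* if $|W'_t|>b$. Setting $W_t=W'_t$ at shock times and $W_t=\tilde W_t$ otherwise produces noise with the correct law. By (3.5), $Tq(b)\to0$. Also $|\mathbb E\tilde W_t|\le Cb^{1-\nu}$. Define
$$S=\mathcal Q(\tilde W)-TJ^*,\qquad M=\max_{t\le T}|W'_t|,$$
$$y_0=\gamma z\sqrt T,\qquad \chi(y)=\mathbb P(Z_T>y)\,\mathbf 1\{y\le y_0\}.$$
Then $S$ is independent of $W'$, and $\chi$ is nonincreasing.

### 3.2. The bounded part and the shocks

**Lemma 3.5.**

(i) *$\mathbb P(S>y+y')\sim\mathbb P(Z_T>y)$, uniformly in $y\le y_0$ and $|y'|\le2\Delta$.*

(ii) *For each $L$, $\mathbb E[\exp(LS^{a/2});\,S>y_0/2]\to0$. The same holds for $Z_T$.*

**Lemma 3.6.** *Fix $L>0$, and let $\Lambda$ be the sum of $|W'_t|+Lb$ over all shock times. Then $\mathbb P(\Lambda>r)\le(1+o(1))\,\mathbb P(M>r)$, uniformly in $r\ge r_0$.*

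**Lemma 3.7.** *Uniformly in $y\in\mathbb R$,*
$$\mathbb P(S+\Delta+M^2>y)\sim\mathbb E\chi(y-M^2)\sim\Psi_T(y).$$

We use McDiarmid's bounded differences inequality and the following result of Fan, Grama and Liu [6, Theorems 2.1 and 2.2]. Let a martingale start at zero, have increments bounded by $\epsilon\le1/2$, and have total conditional variance within $\delta^2$ of $1$. There are absolute constants $c,C$ such that its final value $Y$ satisfies
$$\Big|\log\frac{\mathbb P(Y>u)}{1-\Phi(u)}\Big|\le C\big(u^3\epsilon+u^2\delta^2+(1+u)(\epsilon|\log\epsilon|+\delta)\big) \tag{3.6}$$
whenever $0\le u\le c/\epsilon$ and $\delta\le c$. Here $\Phi$ is the standard normal distribution function.

### 3.3. Proofs of Lemmas 3.5–3.7 and of Theorem 3.2

*Proof of Lemma 3.5.* Let $\xi_t=\tilde W_t-\mathbb E\tilde W_t$. Its moments of order $k\le4$ differ from those of $W$ by $O(b^{k-\nu})$. By Lemma 2.2(ii), $S=\sum_tC_t+O(Tb^{2-\nu})$, where
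$$C_t=2\langle Y_t,\xi_t\rangle+|\xi_t|^2-\mathbb E|\xi_t|^2,\qquad Y_t=\sum_{s<t}F^{t-s}\xi_s .$$
The $C_t$ are martingale differences bounded by $Cb^2$. Their total conditional variance is
$$N_T=\sum_{t=1}^T\Big(4Y_t^\top\mathbb E[\xi_1\xi_1^\top]Y_t+4\langle Y_t,\mathbb E[\xi_1|\xi_1|^2]\rangle+\mathrm{Var}|\xi_1|^2\Big),$$
and $\mathbb EN_T=\gamma^2T+O(1+Tb^{4-\nu})$. Changing one $\xi_s$ changes $N_T$, and also $S$, by at most $Cb^2$.

By (3.4), we can choose $\delta$ with $zb^2/\sqrt T+b^{4-\nu}\ll\delta^2\ll z^{-2}$. McDiarmid's inequality gives
$$\mathbb P\big(|N_T/(\gamma^2T)-1|>\delta^2\big)\le2\exp(-cT\delta^4/b^4)=o(e^{-3z^2}).$$
Stop the martingale just before its conditional variance would exceed $(1+\delta^2)\gamma^2T$. Then append independent random signs until this variance is at least $(1-\delta^2)\gamma^2T$. The final value changes only on the event just bounded.

After normalization, (3.6) applies to this martingale and to its negative, with $\epsilon=Cb^2/\sqrt T$. Since $z^3\epsilon\ll1$ and $z\delta\ll1$, we obtain
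$$\mathbb P\Big(\sum_tC_t>u\gamma\sqrt T\Big)\sim1-\Phi(u)\quad\text{uniformly in }u\le2z .$$
In this range, a shift of $u$ by $o(1/z)$ changes $1-\Phi(u)$ by a factor $1+o(1)$. This proves (i).

For (ii), put $y_1=zb^2\sqrt T$. Part (i) at $y_0/2$ and McDiarmid's inequality for $S$ give
$$\mathbb P(S>y)\le\exp\big(-cz^2\max\{1,y/y_1\}^2\big),\qquad y\ge y_0/2 .$$
The same bound holds for $Z_T$. By (3.5), the quantity $z^2\max\{1,y/y_1\}^2/y^{a/2}$ tends to infinity uniformly in $y$. Integrating the tail bound proves (ii). ∎

*Proof of Lemma 3.6.* We have $\mathbb P(M>r)\sim Tq(r)$ and $\mathbb P(\Lambda>r)\le\sum_{j\ge1}T^j\mu_j/j!$, where
$$\mu_j=\mathbb P\Big(\sum_{i\le j}|W'_i|>r-jLb,\ \min_{i\le j}|W'_i|>b\Big).$$
By (3.3) and (3.5), $\mu_1\le q(r-Lb)\sim q(r)$.

Let $j\ge2$. At the price of a factor $j$, assume that $|W'_1|$ is the largest term, and condition on $r_i=|W'_i|>b$ for $i\ge2$. The event then requires
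$$|W_1'|\ge u:=\max\Big\{r-jLb-\sum_{i\ge2} r_i,\ r_2,\dots,r_j\Big\}.$$
For $s\ge s'\ge b$, (3.3) gives $h(s+s')\le h(s)(1+as'/s)\le h(s)+ah(s')$. It also gives $h(s)\ge h(r)\min\{1,s/r\}$. Therefore, for large $T$,
$$h(u)+a\sum_{i\ge2}h(r_i)\ \ge\ h\Big(u+\sum_{i\ge2}r_i\Big)\ \ge\ h(r)-jLb\,\frac{h(r)}r\ \ge\ h(r)-j .$$
Since $\mathbb P(|W|\ge u)\le2e^{-h(u)}$, we get
$$\mu_j\le2je^je^{-h(r)}\kappa^{j-1},\qquad \kappa=\mathbb E\big[e^{ah(|W|)};|W|>b\big].$$
Integration by parts gives $\kappa\le Cq(b)^{1-a}$, so $T\kappa\to0$ by (3.5). Hence the terms with $j\ge2$ sum to $o(Tq(r))$. ∎

*Proof of Lemma 3.7.* Condition on $M$. By Lemma 3.5(i), the event $\{y-M^2\le y_0\}$ contributes $(1+o(1))\mathbb E\chi(y-M^2)$ to both the first and the last quantity.

It remains to show that the complementary event contributes $o(\Psi_T(y))$. By (3.3), $q(r)\le Ce^{Cs^a}q(r+s)$ for all $r,s\ge0$. Moreover, $\mathbb P(M>r)$ is comparable to $\min\{1,Tq(r)\}$. Thus, for $s\ge0$,
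$$\mathbb P(M^2>y-s)\le Ce^{Cs^{a/2}}\,\mathbb P(M^2>y)\le2Ce^{Cs^{a/2}}\,\Psi_T(y).$$
On the complementary event, $S+\Delta+M^2>y$ forces $S>y_0/2$ and $M^2>y-2S$. Conditioning on $S$ and using Lemma 3.5(ii) gives the required bound. The same argument applies to $Z_T$. ∎

*Proof of Theorem 3.2.* Write $y=y_T$.

*Step 1: upper bound for LQR.* Lemma 2.2(ii) gives
$$\mathcal Q(W)\le\mathcal Q(\tilde W)+Cb\,|W-\tilde W|_1+|W-\tilde W|_1^2 .$$
Hence $J_T^{\rm LQR}-TJ^*\le S+\Lambda^2$ for a suitable constant $L$. By Lemma 3.6 and $r_0^2\le\Delta$,
$$\mathbb P(\Lambda^2>s)\le(1+o(1))\,\mathbb P(M^2+\Delta>s)\quad\text{uniformly in }s\in\mathbb R.$$
Condition on $S$ and apply Lemma 3.7. This gives $p_T^{\rm LQR}(y)\le(1+o(1))\Psi_T(y)$.

*Step 2: a scale that the tail does not detect.* Let $r_1=\max\{r_0,\sqrt{(y-y_0)_+}\}$ and $H=\sup_{r\ge r_1}h'(r)$. By (3.3) and (3.5), $bH\to0$.

We also have $H\sqrt{1\vee(y/T)}\to0$. This is immediate when $y\le T$. When $y>T$, we have $r_1\ge\sqrt y/2$. Then $H\le2h(\sqrt y)/\sqrt y$ in general, and $H\le C/\sqrt y$ for regularly varying tails. Either hypothesis of the theorem gives the claim.

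We can therefore choose $\ell=\ell_T\ge b$ with
$$\ell H\to0,\qquad (T\vee y)/\ell^2=o(T). \tag{3.7}$$

*Step 3: paths without a shock.* Fix a policy $\pi$. By Lemma 2.2(iii), we may assume $D\le C(T\vee y)$. All estimates below are uniform in $\pi$. Conditionally on any value of $W'$, Lemma 2.3 and (3.4) show that
$$D+2\sum_t\langle d_t,\tilde W_t\rangle\ge-\Delta \tag{3.8}$$
except with probability $2e^{-z^2}$. This probability is negligible compared with every nonzero value of $\chi$. Given that there is no shock, (2.2) and Lemma 3.5(i) thus show that the overrun probability is at least $(1-o(1))\chi(y-\Delta)$.

*Step 4: paths with one shock.* Let $\tilde d_k$ be the value of $d_k$ when $\pi$ is driven by $\tilde W$. By (2.2) and (3.7), on every path,
$$\#\{k\le T:|\tilde d_k|>\ell\}\le C(T\vee y)/\ell^2=o(T). \tag{3.9}$$
In words, the policy can prepare for a shock at only a vanishing fraction of the times.

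Condition on $k$ being the only shock time and on $W'_k=w$. Causality gives $d_k=\tilde d_k$. With $e=w-\tilde W_k$, Lemma 2.2 yields
$$J_T-TJ^*\ge S+|e|^2-Cb|e|+2\langle\tilde d_k,e\rangle+D+2\sum_t\langle d_t,\tilde W_t\rangle .$$
Suppose that $|\tilde d_k|\le\ell$ and that (3.8) holds. Then the right side is at least $S-\Delta+\psi(|w|)$, where $\psi(r)=r^2-C\ell r$. Summing the conditional overrun probabilities over $k$ therefore gives at least
$$\Big(\mathbb E\big[\#\{k:|\tilde d_k|\le\ell\};\ S-\Delta+\psi(|w|)>y\big]-2Te^{-z^2}\Big)_+ .$$
By (3.9) and Lemma 3.5(i), this is at least $(1-o(1))\,T\chi(y-\psi(|w|))$, uniformly in $|w|>b$. Since $Tq(b)\to0$, Steps 3 and 4 together give
$$p_T^\pi(y)\ge(1-o(1))\Big\{\chi(y-\Delta)+T\,\mathbb E\big[\chi(y-\psi(|W|));|W|>b\big]\Big\}. \tag{3.10}$$

*Step 5: comparison with $\Psi_T$.* The function $\phi(s)=\chi(y-s)\mathbf 1\{s>r_0^2\}$ is nondecreasing and vanishes for $s<r_1^2$. By (3.7), uniformly in $r\ge r_1$,
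$$\mathbb P(\psi(|W|)>r^2)\ge q(r+C\ell)\sim\mathbb P(|W|\ge r).$$
Integrating over the level sets of $\phi$ gives $\mathbb E\phi(\psi(|W|))\ge(1-o(1))\mathbb E\phi(|W|^2)$. The expectation in (3.10) is at least $\mathbb E\phi(\psi(|W|))$. Since $r_0^2\le\Delta$, we also have
$$\chi(y-\Delta)+T\,\mathbb E\phi(|W|^2)\ge\mathbb E\chi(y-M^2).$$
Lemma 3.7 now gives $p_T^*(y)\ge(1-o(1))\Psi_T(y)$. With Step 1, this proves (3.1).

*Step 6: proof of (3.2).* The event $|Z_T|>\theta T/2$ has probability at most $2e^{-cT}$, which is negligible. Outside it,
$$\big|h(\sqrt{\theta T-Z_T})-h(\sqrt{\theta T})\big|\le C\,T^{a/2-1}|Z_T|.$$
The Gaussian variable $T^{a/2-1}Z_T$ has variance tending to zero. Hence $\Psi_T(\theta T)\sim Tq(\sqrt{\theta T})$. ∎

*Proof of Corollary 3.3.* Since (3.1) holds along every sequence, $\sup_y p_T^{\rm LQR}(y)/p_T^*(y)\to1$. Integrate over the level sets of $\phi$. ∎

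## 4. The Disturbance Game for Tails between Exponential and Gaussian

**Assumption 4.1.** $W$ has a density $f$ on $\mathbb R^n$ with $-\log f(w)\sim\|w\|^\alpha$ as $w\to\infty$, for some norm $\|\cdot\|$ and some $\alpha\in[1,2)$.

For sequences, write $\|w\|_\alpha=(\sum_t\|w_t\|^\alpha)^{1/\alpha}$.

### 4.1. The game and the optimal rate

Replace the noise by an adversary subject to the budget $\|w\|_\alpha^\alpha\le s$. The value of the resulting game is given by $V_0(x,s)=x^\top Px$ and
$$V_{N}(x,s)=\min_u\Big\{g(x,u)+\max_{\|w\|^\alpha\le s}V_{N-1}\big(Ax+Bu+w,\ s-\|w\|^\alpha\big)\Big\}. \tag{4.1}$$
By induction and the maximum theorem, $V_N$ is continuous, is convex and even in $x$, and satisfies $V_N(\lambda x,\lambda^\alpha s)=\lambda^2V_N(x,s)$ for $\lambda>0$. Since $R\succ0$, the minimizer $\mu_N(x,s)$ is unique and continuous, and $\mu_N(0,s)=0$ by symmetry. The maximum admits a Borel selector.

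Put $\Gamma_N=V_N(0,1)$. Starting from the origin, the minimizers guarantee $J_N\le\Gamma_Ns^{2/\alpha}$ against every disturbance within budget. The maximizers force $J_N\ge\Gamma_Ns^{2/\alpha}$ against every causal choice of inputs.

By (2.1), $V_1\ge V_0$, so $V_N$ is nondecreasing in $N$. Define
$$\Gamma=\lim_{N\to\infty}\Gamma_N,\qquad \Gamma_{\rm LQR}=\sup_{\|w\|_\alpha\le1}\mathcal Q(w).$$
Lemma 2.2 gives $0<\Gamma_1\le\Gamma\le\Gamma_{\rm LQR}<\infty$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds. For every $\theta>0$,*
$$\lim_{T\to\infty}\frac{\log p_T^*(\theta T)}{T^{\alpha/2}}=-\Big(\frac\theta\Gamma\Big)^{\alpha/2},\qquad \lim_{T\to\infty}\frac{\log p_T^{\rm LQR}(\theta T)}{T^{\alpha/2}}=-\Big(\frac\theta{\Gamma_{\rm LQR}}\Big)^{\alpha/2}.$$
*The first limit is attained by policies that also satisfy $\mathbb EJ_T-TJ^*\to0$.*

**Theorem 4.3.** *Suppose Assumption 4.1 holds.*

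(i) *If $\alpha=1$, then $\Gamma=\Gamma_{\rm LQR}=\max_{\|w\|=1}w^\top Pw$.*

(ii) *Let $1<\alpha<2$. If $A$ is invertible, $(A,B)$ is controllable, and $\|\cdot\|$ is differentiable away from zero, then $\Gamma<\Gamma_{\rm LQR}$.*

(iii) *Let $1<\alpha<2$, and let the state and input be scalar with $AB\ne0$. There is $\Gamma'>\Gamma$ such that every sequence of affine policies $\pi_T$ satisfies*
$$\liminf_{T\to\infty}T^{-\alpha/2}\log p_T^{\pi_T}(\theta T)\ge-(\theta/\Gamma')^{\alpha/2}.$$

Thus the ratio $p_T^{\rm LQR}(\theta T)/p_T^*(\theta T)$ tends to one in Section 3, whereas in case (ii) it is at least $\exp(cT^{\alpha/2})$.

*Remark 4.4.* At $\alpha=2$ with a Euclidean norm, (4.1) is the disturbance attenuation game of $\mathcal H_\infty$ control [2, 5, 10]. For a fixed norm, comparing budgets gives $N^{1-2/\alpha}\Gamma_N(2)\le\Gamma_N(\alpha)\le\Gamma_N(2)$. Hence $\Gamma(\alpha)\uparrow\Gamma(2)$ as $\alpha\uparrow2$, and the optimal designs interpolate between LQR and worst-case control.

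### 4.2. Proof of the lower bounds in Theorem 4.2

The matching upper bounds are proved in Section 5.

*Step 1: an early loss cannot be recovered.* Fix $N$ and $\epsilon>0$. We claim that for large $T$ and every $\pi$,
$$p_T^\pi(\theta T)\ge\tfrac12\,\mathbb P\big(J_N^\pi\ge(1+\epsilon)\theta T\big). \tag{4.2}$$
Consider the capped policy of Lemma 2.2(iii). If it switches before time $N$, then $\pi$ overruns. Otherwise both policies have the same $J_N$. For the capped policy, (2.1) gives
$$J_T-J_N\ge\sum_{t=N+1}^T\big(|W_t|^2+2\langle X_t-W_t,W_t\rangle\big).$$
The vectors $X_t-W_t$ are predictable. Since $F$ is a strict contraction and $D\le CT$,
$$\mathbb E\Big[\sum_{t=N+1}^T|X_t-W_t|^2\,\Big|\,W_1,\dots,W_N\Big]\le C(T+|X_N|^2)\le C(T+J_N).$$
By Chebyshev's inequality, $J_T\ge J_N+(T-N)J^*-C\sqrt{T+J_N}$ with conditional probability at least $1/2$. This proves (4.2).

*Step 2: the noise can imitate the adversary.* There are $r_*,c>0$ such that
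$$\mathbb P(\|W-w\|\le r_*)\ge c\,e^{-(1+\epsilon)\|w\|^\alpha}\quad\text{for all }w. \tag{4.3}$$
To see this, choose $r_*$ so that $f\ge\exp(-(1+\epsilon/2)\|\cdot\|^\alpha)$ outside the ball of radius $r_*/2$ about zero. Every ball of radius $r_*$ has at least a fixed volume outside that ball, and (4.3) follows.

Let $s=((1+2\epsilon)\theta T/\Gamma_N)^{\alpha/2}$. Run a copy of the system for $N$ steps with the actual inputs $U_t$, and with disturbances $\omega_t$ chosen by the maximizers in (4.1) from budget $s$. Then $\omega$ is predictable, $\sum_t\|\omega_t\|^\alpha\le s$, and the copy has cost at least $(1+2\epsilon)\theta T$.

Let $E$ be the event that $\|W_t-\omega_t\|\le r_*$ for all $t\le N$. Successive conditioning and (4.3) give
$$\mathbb E\Big[\mathbf 1_E\,e^{(1+\epsilon)\sum_t\|\omega_t\|^\alpha}\Big]\ge c^N,\qquad\text{and hence}\qquad\mathbb P(E)\ge c^Ne^{-(1+\epsilon)s}.$$
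On $E$, the two state trajectories differ by $O(1)$, and so do the square roots of their costs. Thus $J_N\ge(1+\epsilon)\theta T$ on $E$ for large $T$. Apply (4.2), and let $T\to\infty$, then $\epsilon\to0$, then $N\to\infty$. This proves the lower bound on $p_T^*$.

*Step 3: affine policies.* For an affine policy, $J_N=|Lw+l|^2$ for a linear map $L$ and a vector $l$. Call
$$\|L\|^2=\max_{\|w\|_\alpha\le1}|Lw|^2$$
its *$N$-step gain*. It is the worst-case cost of the linear part of the policy.

Suppose this gain is at least $\Gamma'$, and let $s=((1+2\epsilon)\theta T/\Gamma')^{\alpha/2}$. Let $\omega$ be a maximizer multiplied by $\pm s^{1/\alpha}$, with the sign chosen so that $|L\omega+l|\ge|L\omega|$. On the corresponding event $E$, we have $\sqrt{J_N}\ge\|L\|(s^{1/\alpha}-Nr_*)$. As in Step 2, any affine policies whose $N$-step gains are at least $\Gamma'$, for one fixed $N$, satisfy
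$$\liminf_{T\to\infty} T^{-\alpha/2}\log p_T^{\pi_T}(\theta T)\ge-(\theta/\Gamma')^{\alpha/2}. \tag{4.4}$$
The $N$-step gain of LQR tends to $\Gamma_{\rm LQR}$, which gives the lower bound for LQR. ∎

### 4.3. Proof of Theorem 4.3

*Proof of (i).* For $\alpha=1$, the bound $\mathcal Q(w)\le|w|_1^2$ gives $\Gamma_{\rm LQR}\le\max_{\|w\|=1}|w|^2=\Gamma_1\le\Gamma$. ∎

*Proof of (ii).* We show that every nearly worst disturbance for LQR can be predicted from its past. In our coordinates, $F=(I-BB^\top)A$ and $B^\top B=I-R\prec I$, so $F$ is invertible. The pair $(F,B)$ is controllable. For a sequence $w$ indexed by $\mathbb Z$, put
$$x_t=\sum_{s\le t}F^{t-s}w_s,\qquad\lambda_t=\sum_{s\ge t}(F^\top)^{s-t}w_s,\qquad\sigma_t=B^\top\lambda_{t+1},$$
$$G_t=x_t+F^\top\lambda_{t+1}=Fx_{t-1}+\lambda_t .$$
Then $\mathcal Q(w,w')=\sum_t\langle G_t,w'_t\rangle$. For $w$ supported in $\{1,\dots,N\}$, (2.2) becomes
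$$J_N=\mathcal Q(w)+\sum_{t<N}\big(|v_t|^2+2\langle v_t,\sigma_t\rangle\big). \tag{4.5}$$
Call a finitely supported $w$ an *$\epsilon$-maximizer* if $\|w\|_\alpha\le1$ and $\mathcal Q(w)\ge(1-\epsilon)\Gamma_{\rm LQR}$.

*Step 1: a causal predictor.* Let $\varphi$ be the gradient of $\|\cdot\|^\alpha/\alpha$. It is continuous, and $\|\varphi(w)\|_*=\|w\|^{\alpha-1}$ in the dual norm. Let $\alpha'=\alpha/(\alpha-1)$, and let $w$ be an $\epsilon$-maximizer.

The Cauchy–Schwarz inequality for $\mathcal Q$ gives $\mathcal Q(w,w')\le\Gamma_{\rm LQR}\|w'\|_\alpha$ for all $w'$. By duality, $\bar G_t=G_t/\Gamma_{\rm LQR}$ satisfies $\sum_t\|\bar G_t\|_*^{\alpha'}\le1$. Hence
$$\sum_t\Big(\frac{\|w_t\|^\alpha}\alpha+\frac{\|\bar G_t\|_*^{\alpha'}}{\alpha'}-\langle\bar G_t,w_t\rangle\Big)\le\epsilon .$$
By Young's inequality, each summand is nonnegative and vanishes only when $\bar G_t=\varphi(w_t)$. Compactness of the unit balls of $\mathbb R^n$ gives
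$$\sup_t|G_t-\Gamma_{\rm LQR}\,\varphi(w_t)|\to0\quad\text{as }\epsilon\to0, \tag{4.6}$$
uniformly over $\epsilon$-maximizers. Define
$$\hat\sigma_t=B^\top(F^\top)^{-1}\big(\Gamma_{\rm LQR}\,\varphi(w_t)-x_t\big).$$
This depends only on $(w_s)_{s\le t}$, and $\sup_t|\hat\sigma_t-\sigma_t|\to0$ in the same uniform sense.

*Step 2: the predicted signal is not small.* We claim that there is $\tau>0$ such that, for small $\epsilon$, every $\epsilon$-maximizer has $\sup_t|\sigma_t|>3\tau$.

Suppose not, and take $\epsilon$-maximizers with $\epsilon\to0$ and $\sup_t|\sigma_t|\to0$. Since $\mathcal Q(w)\le C|w|_2^2\le C|w|_\infty^{2-\alpha}$, we may shift them so that $|w_0|\ge c$. A subsequence converges pointwise to a nonzero $w\in\ell_\alpha(\mathbb Z)$. By (4.6) and dominated convergence, this limit satisfies
$$G_t=\Gamma_{\rm LQR}\,\varphi(w_t),\qquad B^\top\lambda_t=0\qquad\text{for all }t.$$
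Let $m_t=\sup_{s\le t}\|w_s\|$. For $0\le j<n$,
$$B^\top(F^\top)^j\lambda_t=B^\top\lambda_{t-j}-\sum_{i=0}^{j-1}B^\top(F^\top)^iw_{t-j+i}.$$
Controllability therefore gives $|\lambda_t|\le Cm_{t-1}$. Also $|x_{t-1}|\le Cm_{t-1}$, so $|G_t|\le Cm_{t-1}$. It follows that
$$m_t^{\alpha-1}\le Cm_{t-1}\le Cm_t .$$
Since $\alpha<2$, each $m_t$ is either zero or at least a fixed positive constant. As $m_t\to0$ when $t\to-\infty$, it vanishes for all sufficiently negative $t$. The first inequality then shows that it vanishes for all $t$, a contradiction.

*Step 3: a better strategy.* Fix $\epsilon$ so small that Step 2 applies and $\sup_t|\hat\sigma_t-\sigma_t|\le\tau$ for all $\epsilon$-maximizers. In the $N$-step game, use LQR except at the first time with $|\hat\sigma_t|\ge2\tau$. At that time, use $v_t=-\eta\hat\sigma_t/|\hat\sigma_t|$.

If $w$ is an $\epsilon$-maximizer, such a time exists. It lies in $\{1,\dots,N-1\}$, because $\hat\sigma_t=0$ for $t\le0$ and $\sigma_t=0$ for $t\ge N$. By (4.5),
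$$J_N\le\Gamma_{\rm LQR}+\eta^2-2\eta\tau .$$
For every other $w$ with $\|w\|_\alpha\le1$, we have $J_N\le(1-\epsilon)\Gamma_{\rm LQR}+\eta^2+C\eta$. For small $\eta>0$, both bounds are below $\Gamma_{\rm LQR}$, and neither depends on $N$. ∎

*Proof of (iii).* Rescaling the norm multiplies all gains by the same factor, so in comparing them we may take $\|w\|=|w|$. Then $\Gamma_1=1$. The input with $Ax+Bu=kx$ has stage cost $\rho(k)x^2$, where
$$\rho(k)=Q+R(k-A)^2/B^2 .$$
We have $\rho'(0)\neq0$, and $\rho(0)\ge1$ by (2.1). We show that a linear policy loses both when its first response is nearly deadbeat ($k\approx0$) and when it is not.

*Step 1: $\Gamma<\rho(0)$.* Under the stationary policy with closed-loop pole $k$, where $|k|\le1/2$, and for $\|w\|_\alpha=1$,
$$J_N\le\frac{\rho(k)}{1-k^2}\sum_{s,t}k^{|t-s|}w_sw_t\le\rho(k)\Big(|w|_2^2+2|k|\sum_t|w_tw_{t+1}|+Ck^2\Big).$$
Define $e\in[0,1]$ by $|w|_\infty^\alpha=1-e^\alpha$. Then $|w|_2^2\le|w|_\infty^{2-\alpha}\le1-ce^\alpha$. The entries other than a largest one have $\ell_2$ norm at most $e$, so $\sum_t|w_tw_{t+1}|\le3e$.

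Since $\alpha>1$, we have $\sup_{e\ge0}(6|k|e-ce^\alpha)=o(|k|)$. Thus $\Gamma\le\rho(k)(1+o(|k|))$, and a small $k$ of suitable sign gives $\Gamma<\rho(0)$. Fix $k_0>0$ and $\Gamma''>\Gamma$ with $\rho(k)\ge\Gamma''$ for $|k|\le k_0$.

*Step 2: the adversary opens with a move of fixed size.* Consider $N$ with $\Gamma_N>\Gamma_{N-1}$. Such values $\Gamma_N$ come arbitrarily close to $\Gamma$. Since $\mu_N(0,1)=0$, there is $m\in[0,1]$ with $\Gamma_N=V_{N-1}(m,1-m^\alpha)$.

A deadbeat input gives $V_{N-1}(x,s)\le\rho(0)x^2+V_{N-1}(0,s)$. For $N=1$, this follows instead from $\rho(0)\ge1$. Hence
$$\Gamma_N\le\rho(0)m^2+\Gamma_{N-1}(1-m^\alpha).$$
This forces $m>0$, and then $m^{2-\alpha}\ge\Gamma_N/\rho(0)\ge1/\rho(0)$. So $m\ge m_0>0$, with $m_0$ independent of $N$.

*Step 3: every linear policy has a larger gain.* A linear policy has $u_0=0$ and $Ax_1+Bu_1=kw_1$ for some $k$. If $|k|\le k_0$, a unit impulse costs at least $\Gamma''$.

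If $|k|>k_0$, take $w_1=\delta/k$ and $w_2=m-\delta$, where $0<\delta<m_0$. Then $x_2=m$. From there, play the maximizers with budget $1-m^\alpha$, which forces $J_{N+1}\ge\Gamma_N$. The total budget used is at most
$$(\delta/k_0)^\alpha+(m-\delta)^\alpha+1-m^\alpha\le1+(\delta/k_0)^\alpha-\delta m_0^{\alpha-1}=:\beta .$$
For a small fixed $\delta$, we have $\beta<1$, independently of $N$ and of the policy. By linearity, the $(N+1)$-step gain is therefore always at least
$$\Gamma'=\min\{\Gamma'',\ \beta^{-2/\alpha}\Gamma_N\}.$$
Choose $N$ so that $\Gamma'>\Gamma$, and apply (4.4). ∎

## 5. The Algorithm

The following policy applies LQR to the ordinary noise and plays the game (4.1) against the large shocks only. An auxiliary state $\hat X_t$ records the effect of these shocks.

> **Algorithm 1: Tail-optimal LQ control**
>
> 1. Given $T$, $\theta$ and $\epsilon\in(0,1)$, set $b=T^{(2-\alpha)/16}$, $\hat X_0=0$ and $s_0=((1-\epsilon)\theta T/\Gamma_T)^{\alpha/2}$.
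> 2. For $t=0,\dots,T-1$:
>    - Set $\hat U_t=\mu_{T-t}(\hat X_t,s_t)$ if $s_t\ge0$, and $\hat U_t=K\hat X_t$ otherwise.
>    - Apply $U_t=K(X_t-\hat X_t)+\hat U_t$.
>    - Recover $W_{t+1}$ from $X_{t+1}$, and set $\hat W_{t+1}=W_{t+1}\mathbf 1\{|W_{t+1}|>b\}$.
>    - Set $\hat X_{t+1}=A\hat X_t+B\hat U_t+\hat W_{t+1}$ and $s_{t+1}=s_t-\|\hat W_{t+1}\|^\alpha$.

### 5.1. Performance guarantee

**Proposition 5.1.** *Under Assumption 4.1, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}T^{-\alpha/2}\log p_T^\pi(\theta T)\le-(1-\epsilon)^{1+\alpha/2}(\theta/\Gamma)^{\alpha/2}.$$
*Moreover, $0\le\mathbb EJ_T-TJ^*\le CT^2\,\mathbb P(|W|>b)\to0$, uniformly in $\epsilon$.*

*Proof.* The actual and auxiliary systems have the same deviation $v_t=\hat U_t-K\hat X_t$. The auxiliary stage costs incurred while $s_t\ge0$ sum to at most $V_T(0,s_0)=(1-\epsilon)\theta T$, and $v_t=0$ afterwards. Hence $D\le CT$ surely. Also $D=0$ if all $|W_t|\le b$. By (2.2), $\mathbb EJ_T-TJ^*=\mathbb ED$, which proves the second claim.

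Let $\xi=W-\hat W$, and let $\hat J_T$ be the cost of the auxiliary system. Applying (2.2) to both systems gives
$$J_T=\hat J_T+2\mathcal Q(\xi,\hat W)+\mathcal Q(\xi)+2\sum_t\langle d_t,\xi_t\rangle .$$
We bound the four terms in order.

- On $\{s_T\ge0\}$, we have $\hat J_T\le(1-\epsilon)\theta T$.
- On the same event, $|\hat W|_1\le Cs_0$, because $\alpha\ge1$ and the nonzero entries exceed $b\ge1$. Thus $|\mathcal Q(\xi,\hat W)|\le Cbs_0=o(T)$.
- Since $\mathbb E\xi_t\to0$, we have $\mathbb E\mathcal Q(\xi)\le TJ^*+o(T)$. By McDiarmid's inequality, $\mathcal Q(\xi)\le TJ^*+\epsilon\theta T/3$ except with probability $\exp(-cT/b^4)$.
- By Lemma 2.3 and $D\le CT$, the last term is at most $\epsilon\theta T/3$ except with probability $2\exp(-cT/b^2)$.

For large $T$, it follows that $p_T^\pi(\theta T)\le\mathbb P(s_T<0)+3\exp(-cT/b^4)$. The second term is negligible, since $T/b^4=T^{(2+\alpha)/4}$ and $(2+\alpha)/4>\alpha/2$. Finally, Chernoff's bound and Assumption 4.1 give
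$$\mathbb P(s_T<0)\le e^{-(1-\epsilon)s_0}\Big(1+\mathbb E\big[e^{(1-\epsilon)\|W\|^\alpha};|W|>b\big]\Big)^T\le2e^{-(1-\epsilon)s_0}$$
for large $T$. Since $\Gamma_T\to\Gamma$, the first claim follows. ∎

*End of the proof of Theorem 4.2.* Letting $\epsilon=\epsilon_T\to0$ slowly enough gives policies that match the lower bound of Section 4.2 and have vanishing excess expected cost. Next, replace $\Gamma_T$ by $\Gamma_{\rm LQR}$ and always take $\hat U_t=K\hat X_t$. The algorithm is then LQR itself, and the same proof gives the upper bound for LQR. ∎

## 6. Conclusions and Future Directions

Whether risk-aware control can improve the long-run tail of a quadratic cost depends on how the noise compares with an exponential law. For the heavier tails of Section 3, LQR is already asymptotically optimal, and its risk is described by an ergodic variance together with the largest shock. Between exponential and Gaussian tails, the optimal design comes from an $\ell_\alpha$ disturbance game, and its protection costs asymptotically nothing on average.

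These results are asymptotic in the horizon and assume full state observation. The value $\Gamma$ is given by a dynamic program and not in closed form. Open directions include computing $\Gamma$ efficiently in high dimension, extending Theorem 4.3(iii) to multivariable plants, and treating output feedback and noise without a fourth moment.

## Appendix A. Proofs of Lemmas 2.2 and 2.3

*Proof of Lemma 2.2.* Summing (2.1) along the trajectory gives
$$J_T=D+\sum_{t=1}^T\big(|w_t|^2+2\langle X_t-w_t,w_t\rangle\big).$$
Substituting $X_t-w_t=\sum_{s<t}F^{t-s}w_s+d_t$ gives the identity in (2.2). The bound on $\sum_t|d_t|^2$ is Young's convolution inequality, since the powers of $F$ decay geometrically.

Taking $v=0$ shows that $\mathcal Q\ge0$. The form $\mathcal Q$ has blocks of norm at most $\|F\|^{|t-s|}\le1$. This gives the other bounds in (ii).

For (iii), there is $C_1$ with $|u-Kx|^2\le C_1g(x,u)$. Follow $\pi$ until the first $t$ at which it would give
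$$\sum_{s\le t}|v_s|^2>C_1(TJ^*+y_+),$$
and use LQR from that $t$ on. If the switch occurs, the cost of $\pi$ exceeds $TJ^*+y$ whatever the later noise. ∎

*Proof of Lemma 2.3.* The vector $d_t$ is predictable. By Hoeffding's lemma, for $\lambda>0$ and either sign,
$$\exp\Big(\pm2\lambda\sum_{t\le k}\langle d_t,\xi_t-m\rangle-2\lambda^2b^2\sum_{t\le k}|d_t|^2\Big)$$
is a supermartingale in $k$. By Markov's inequality and (2.2), with probability at least $1-2e^{-s}$,
$$\Big|2\sum_t\langle d_t,\xi_t-m\rangle\Big|\le2\lambda b^2C_0D+s/\lambda .$$
Take $\lambda=\epsilon/(4C_0b^2)$, and add the deterministic bound $2\sum_t|d_t||m|\le\epsilon D/2+2C_0T|m|^2/\epsilon$. ∎
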